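# How Many Derivatives Does Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning the optimal value function $V^*$ of a discounted Markov decision process (MDP) on $[0,1]^d$ from a simulator. Following Shah, Xie and Xu (2019), we assume regularity of $V^*$ alone, so rewards and transitions may vary arbitrarily with the state. In regression, smoothness of order $\alpha$ gives sample complexity $\varepsilon^{-(2+d/\alpha)}$, and order $d$ derivatives keep the exponent bounded. We prove that reinforcement learning needs order $d^2$ derivatives, and that this many suffice. With $K$ actions and horizon $H=1/(1-\gamma)$, the best bound of the form $\widetilde O(K(H/\varepsilon)^{\kappa})$ has
$$\kappa=2+\Theta\Big(\frac{d^2}{\alpha+d}\Big)\qquad(\alpha\ge1),$$
with absolute constants. The upper bound comes from a cutting-plane method that queries the simulator at critical points of random polynomials. It learns an analytic $V^*$ from $\widetilde O(KH^2/\varepsilon^2)$ samples in any fixed dimension. The lower bound survives, up to a factor $\log d$ in the exponent, with only $d+1$ actions.

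## 1. Introduction

Many reinforcement learning methods alternate between improving value estimates at finitely many states and extending them by supervised learning. Shah, Xie and Xu (2019) analyze such a method, built from Monte Carlo tree search and nearest neighbor regression. For deterministic MDPs with Lipschitz $V^*$, they obtain a sample size of $\widetilde O(\varepsilon^{-(d+4)})$ and compare it with a lower bound inherited from regression. They leave open the dependence on the remaining parameters.

An exponent linear in $d$ is unavoidable for Lipschitz functions. In regression the remedy is more smoothness (Stone 1982). In reinforcement learning this remedy meets an obstacle: labels are computed from the previous estimate, so any amplification of error by the regression step compounds. Nearest neighbors and other averaging schemes do not amplify errors, but they cannot exploit more than two derivatives. The usual higher-order schemes amplify errors by a constant factor. Tree search can offset that factor, but only at depth proportional to $H$, where the tree has $K^{\Theta(H)}$ leaves.

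This raises two questions.

- Can smoothness of $V^*$ alone give a sample size nearly linear in $K$ and polynomial in $H/\varepsilon$, with a degree that does not grow with $d$?
- If so, does it take the same amount of smoothness as in regression?

### 1.1. Our contributions

The answer to the first question is yes, and the answer to the second is no.

**The optimal exponent.** Let $\kappa(d,\alpha)$ be the best exponent of $H/\varepsilon$. Theorem 1 determines $\kappa-2$ up to absolute constants. There are three regimes.

| Smoothness | Regression | Reinforcement learning |
|---|---|---|
| $\alpha\le2$ | $2+d/\alpha$ | $2+d/\alpha$ |
| $2\le\alpha\le d$ | $2+d/\alpha$ | $2+\Theta(d)$ |
| $\alpha\ge d$ | $2+d/\alpha$ | $2+\Theta(d^2/\alpha)$ |

The first row follows from standard arguments. The other two are the subject of this paper.

**An algorithm that exploits high smoothness.** The function $V^*$ satisfies one linear Bellman inequality for each state and action. A candidate $f$ that falls below $V^*$ violates one of them at the maximizer of $V^*-f$. That state is unknown, and it may have to be located to within $H^{-1/2}$.

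However, a cutting-plane method only needs to refute some candidate near the center of its current set. If we perturb the center by a Gaussian polynomial, the maximizer becomes random. We compare its law with that of a critical point of the perturbation alone, which does not involve $V^*$. With $n$ basis functions the comparison costs about $n^d$, because a Hessian determinant has degree $d$. Taking $n\approx(H/\varepsilon)^{d/\alpha}$ gives the exponent $d^2/\alpha$ (Theorem 2).

**Lower bounds beyond regression.** We construct MDPs in which $V^*$ consists of wide, smooth bumps, while the rewards that reveal them occur only very near their peaks. Everywhere else the Bellman equation is satisfied by transitions common to all the instances. This gives the matching lower bound (Theorem 3). A second construction lets the dynamics run an interactive proof, which reduces the number of actions to $d+1$ (Theorem 4).

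**An implication.** At $\alpha=d$, regression has exponent $3$ in every dimension, while $\kappa\ge 2+d/4$. No combination of search and supervised learning can close this gap.

### 1.2. Related work

Our starting point is the smoothness assumption of Shah, Xie and Xu (2019). Nearest neighbor methods for Lipschitz problems are also studied by Shah and Xie (2018) and Zhao and Lai (2023). The stability of averaging schemes goes back to Gordon (1995) and Tsitsiklis and Van Roy (1996). A recent preprint (arXiv:2612.24076) studies the value at one state in a different model class, and finds an exponent of $H/\varepsilon$ that grows with $d$ when $d\le H$.

The closest result on higher smoothness is by Maran et al. (2024), who attain the regression rate in $\varepsilon$. They assume that the Bellman operator preserves smoothness, and their bound is exponential in the horizon. We assume nothing about the Bellman operator.

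For linearly realizable optimal values, Weisz, Amortila and Szepesvári (2021) and Weisz, Szepesvári and György (2022) prove exponential lower bounds for specially designed features. TensorPlan (Weisz et al. 2021) has a polynomial bound whose degree grows with $K$. Theorem 2 shows that, for polynomial features in fixed dimension, the cost is polynomial in the number of features and nearly linear in $K$. From these lower bounds we borrow the idea of a hidden rewarding state that every other state can reach.

Our algorithm uses the linear programming view of Schweitzer and Seidmann (1985). Earlier ways of selecting its constraints need a sampling distribution tied to an optimal policy (de Farias and Van Roy 2004), or states whose features contain all others in their convex hull (Shariff and Szepesvári 2020). We use the center-of-gravity method (Levin 1965, Newman 1965), with a perturbation argument in the spirit of smoothed analysis (Spielman and Teng 2004). Our lower bounds use the polynomial designs of Nisan and Wigderson (1994) and the restriction of a low-degree extension to a line, as in Goldwasser, Kalai and Rothblum (2008).

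### 1.3. Organization

Section 2 gives the setting and the main theorem. Section 3 presents the algorithm, and Section 4 the lower bounds. Section 5 develops the comparison of critical points. Sections 6–8 and the appendices contain the remaining proofs.

## 2. Setup and Problem Statement

### 2.1. Formal Setup

The state space is $\mathcal S=[0,1]^d$, there are $K$ actions, and $\gamma\in[0,1)$. A simulator query $(s,a)$ returns an independent sample $(R,S')$ from a measurable kernel, with $|R|\le1$. The function $V^*$ is the unique bounded fixed point of
$$(\mathcal TV)(s)=\max_a\ \mathbb E\big[R+\gamma V(S')\mid s,a\big],$$
and $\|V^*\|_\infty\le H$. We call the expectation above the *backup* of $V$ under action $a$.

**Assumption 1 (Smoothness).** Let $\alpha>0$ and $\ell=\lceil\alpha\rceil-1$. The function $V^*$ is $\ell$ times continuously differentiable. Its partial derivatives of orders $1,\dots,\ell$ are bounded by $1$. Those of order $\ell$ are Hölder continuous with exponent $\alpha-\ell$ and constant $1$ in the Euclidean norm.

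For $\alpha=1$ this is Lipschitz continuity. In all cases $\sup V^*-\inf V^*\le d$.

Fix $0<\varepsilon\le1/10$. Let $T^*$ be the least number of queries with which an adaptive, randomized algorithm achieves $\|\hat V-V^*\|_\infty\le\varepsilon$ with probability at least $3/4$, on every MDP satisfying Assumption 1. We count queries, not computation.

Constants $c,C$ may depend on $d$ and $\alpha$, but not on $K,\gamma,\varepsilon$. Define
$$\kappa(d,\alpha)=\inf\big\{\kappa:\ \text{for some }C,\ \ T^*\le CK\log(2K)\,(H/\varepsilon)^\kappa\ \text{ for all }K,\gamma,\varepsilon\big\}.$$

### 2.2. Value Function Iteration

Value iteration on a grid and a reduction to regression give the following baseline. Appendix A contains the standard proof.

**Proposition 1.** $\ 2+d/\alpha\le\kappa(d,\alpha)\le2+d/\min(\alpha,2)$.

### 2.3. Main Result

For $\alpha\gg d\gg1$, neither side of Proposition 1 is the truth.

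**Theorem 1.** For all $d\ge1$ and $\alpha\ge1$,
$$\frac12\cdot\frac{d^2}{\alpha+d}\ \le\ \kappa(d,\alpha)-2\ \le\ 6\cdot\frac{d^2}{\alpha+d}.$$
In particular, $\kappa(d,\alpha_d)$ stays bounded as $d\to\infty$ if and only if $\alpha_d=\Omega(d^2)$.

## 3. Learning Values by Cutting Planes

### 3.1. Algorithm

Fix $m\ge2$. Let $E$ be the space of polynomials on $\mathcal S$ of total degree at most $m$, and let $n=\dim E=\binom{m+d}{d}$. Let $\omega$ be a known bound on $\sup V^*-\inf V^*$.

**Where to query.** The cube is the disjoint union of its relatively open faces. For $h\in E$, let $\operatorname{Crit}(h)$ consist of the vertices of the cube and the nondegenerate critical points of the restrictions of $h$ to the other faces. By Bézout's inequality, a face of dimension $k$ contributes at most $(m-1)^k$ points. Therefore
$$|\operatorname{Crit}(h)|\le\sum_{k=0}^d\binom dk2^{d-k}(m-1)^k=(m+1)^d\le d!\,n. \tag{1}$$
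For a positive definite covariance $\Sigma$ on $E$, define a probability measure on $\mathcal S$ by
$$\nu_\Sigma(A)=\frac{\mathbb E|\operatorname{Crit}(g)\cap A|}{\mathbb E|\operatorname{Crit}(g)|},\qquad g\sim\mathcal N(0,\Sigma).$$
Sampling from $\nu_\Sigma$ uses no simulator queries.

**Parameters.** With $C_0=C_0(d)$ sufficiently large, set
$$\eta=\frac{\varepsilon}{200nH},\qquad J=\Big\lceil\frac{5dm^2H\sqrt n}{\eta}\Big\rceil,\qquad X=\{0,\tfrac1J,\dots,1\}^d,$$
$$B=\big\lceil(2+\omega)^2\eta^{-2}\log(16K|X|)\big\rceil,\qquad \lambda=\sqrt{2\log(8|X|)},$$
$$t_{\max}=\lceil5n\log(2H/\eta)\rceil,\qquad N=\lceil C_0\lambda^dn^{d+1}\log(8t_{\max})\rceil .$$
The grid $X$ is used only for rounding.

To *expand* $x\in X$ is to draw $B$ samples $(R_i,S_i')$ for every action, unless they have been drawn already. Each action then has a residual, an affine function of $f$:
$$\rho_{x,a}(f)=f(x)-\frac1B\sum_{i=1}^B\big(R_i+\gamma f(S_i')\big).$$

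**Algorithm 1.** Start with $\mathcal P_1=\{f\in E:\|f\|_\infty\le2H\}$. For $t=1,\dots,t_{\max}$:

1. Let $f_t$ and $\Sigma_t$ be the mean and covariance of the uniform law on $\mathcal P_t$. Write $\sigma_t(s)$ and $\sigma_t(\rho)$ for the standard deviations of $f(s)$ and $\rho(f)$ under this law. If $\max_s\sigma_t(s)\le80H\eta$, return $f_t$.
2. Draw $N$ independent states from $\nu_{\Sigma_t}$. Round each to a nearest point of $X$, and expand it.
3. If one of these points $x$ and some action $a$ satisfy
$$\rho_{x,a}(f_t)\le\sigma_t(\rho_{x,a})/8, \tag{2}$$
set $\mathcal P_{t+1}=\mathcal P_t\cap\{f:\rho_{x,a}(f)\ge0\}$.
4. Otherwise, choose $s_t$ with $\sigma_t(s_t)>80H\eta$, and set $\mathcal P_{t+1}=\mathcal P_t\cap\{f:f(s_t)\le f_t(s_t)+10H\eta\}$.

Return $0$ if some $\mathcal P_t$ has empty interior or if the loop ends.

### 3.2. Analysis

**Theorem 2.** Suppose some $p^*\in E$ satisfies $\|p^*-V^*\|_\infty\le\varepsilon/(200nH)$. With probability at least $3/4$, the output $\hat V$ of Algorithm 1 satisfies $\|\hat V-V^*\|_\infty\le\varepsilon$. The number of queries is at most
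$$C(d)\,(1+\omega)^2\,K\,n^{d+4}\Big(\frac H\varepsilon\Big)^2\log^{d/2+3}\Big(\frac{KnH}{\varepsilon}\Big).$$

**Corollary 1.** (i) If $\alpha>d$, then $\kappa(d,\alpha)\le2+d(d+4)/(\alpha-d)$.

(ii) Suppose $V^*-V^*(0)$ extends holomorphically, with modulus at most $1$, to a fixed complex neighborhood of the cube. Then $\widetilde O(KH^2/\varepsilon^2)$ queries suffice.

*Proof.* Under Assumption 1, Jackson's theorem gives a polynomial of degree at most $m$ within $Cm^{-\alpha}$ of $V^*$ (Timan 1963). Since $n\le(2m)^d$, we may take $m=\lceil C(H/\varepsilon)^{1/(\alpha-d)}\rceil$ and $\omega=d$.

In case (ii), the truncated Chebyshev series has error at most $Ce^{-cm}$, with constants depending on the neighborhood (Trefethen 2017). Take $m=O(\log(H/\varepsilon))$ and $\omega=2$. ∎

Choosing the queries adaptively is essential, as the next result shows. Its proof is in Appendix B.

**Proposition 2.** Let $K\ge2$. An algorithm that chooses its queries before seeing any samples needs at least $cKH^{d/2}(H/\varepsilon)^2$ of them. This holds even when $V^*$ is quadratic and the transitions are deterministic.

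## 4. Minimax Lower Bounds

**Theorem 3.** Let $\kappa_0=\dfrac{d(d+1)}{2(\alpha+d)}$. If $H\ge C$, $H^{-\alpha/d}\le\varepsilon\le1/10$ and $K\ge(H/\varepsilon)^{\kappa_0}$, then
$$T^*\ge cK(H/\varepsilon)^{2+\kappa_0}.$$

This applies at every fixed accuracy as $\gamma\to1$. It uses many actions, but a nearly equal exponent arises with few.

**Theorem 4.** Let $d\ge2$, $k=\lceil\log_2d\rceil$ and $K\ge d+1$. If $H\ge C$ and $\varepsilon\le H^{-(2k+2)\alpha/d}$, then
$$T^*\ge cK\,(H/\log H)^{d/2}\,(H/\varepsilon)^2 .$$

At the largest permitted $\varepsilon$, the exponent of $H/\varepsilon$ in Theorem 4 is
$$2+\frac{d^2}{2d+4(k+1)\alpha}-o(1).$$
Thus, even with $d+1$ actions, a bounded exponent requires $\alpha=\Omega(d^2/\log d)$.

*Proof of Theorem 1.* For the lower bound, apply Theorem 3 with $\varepsilon=1/10$, $K=\lceil(H/\varepsilon)^{\kappa_0}\rceil$ and $H\to\infty$.

For the upper bound, consider the ratio $(\kappa-2)(\alpha+d)/d^2$. Proposition 1 bounds it by $2$ when $1\le\alpha\le2$, and by $(\alpha+d)/(2d)\le6$ when $2\le\alpha\le11d$. When $\alpha\ge11d$, Corollary 1 bounds it by $(1+4/d)(\alpha+d)/(\alpha-d)\le6$. ∎

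## 5. Critical Points of Gaussian Polynomials

Write $|v|_\Sigma=(v^\top\Sigma^{-1}v)^{1/2}$. Shifting a Gaussian by $v$ can change the probability of an event by a factor exponential in $|v|_\Sigma^2$. We show that the intensity of its critical points can increase only polynomially.

**Theorem 5.** Let $g\sim\mathcal N(0,\Sigma)$ on $E$, with $\Sigma$ positive definite. For every $v\in E$ and every Borel set $A\subset\mathcal S$,
$$\mathbb E|\operatorname{Crit}(v+g)\cap A|\le C(d)\,(1+|v|_\Sigma)^d\ \mathbb E|\operatorname{Crit}(g)\cap A|.$$
Moreover, almost surely every maximizer of $v+g$ on $\mathcal S$ belongs to $\operatorname{Crit}(v+g)$.

We use the Kac–Rice formula (Azaïs and Wschebor 2009, Theorem 6.2). Let $Z$ be a $C^1$ Gaussian field from an open subset of $\mathbb R^k$ to $\mathbb R^k$. Assume that each $Z(s)$ is nondegenerate, with density $p_{Z(s)}$, and that almost surely $Z'$ is invertible at every zero. Then, for Borel $A$,
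$$\mathbb E|\{s\in A:Z(s)=0\}|=\int_A\mathbb E\big[|\det Z'(s)|\ \big|\ Z(s)=0\big]\,p_{Z(s)}(0)\,ds. \tag{3}$$

*Proof of Theorem 5.* Vertices contribute equally to the two expectations. Fix an open face of dimension $k\ge1$, and take gradients and Hessians along it.

For each $h\in E$, Sard's theorem shows that adding almost any linear function makes all critical points on the face nondegenerate. The space $E$ contains the linear functions, and $v+g$ has a density. By Fubini's theorem, $v+g$ almost surely has no degenerate critical point on the face. This proves the second assertion.

The map $L_s:h\mapsto\nabla h(s)$ is onto $\mathbb R^k$, so (3) applies to $\nabla(v+g)$ and to $\nabla g$. We compare the two integrands at a fixed $s$.

The density of $L_s(v+g)$ at $0$ is at most that of $L_sg$, because a centered Gaussian density is largest at the origin.

Let $\Pi$ be the projection onto $\ker L_s$ that is orthogonal for $|\cdot|_\Sigma$. Conditionally on $L_s(v+g)=0$, the polynomial $v+g$ has the law of $\Pi v+\Pi g$. Write $\Pi v=be$, where $e\in\ker L_s$ is a unit vector and $0\le b\le|v|_\Sigma$. Write $\Pi g=\xi e+g'$, where $\xi$ is standard normal and independent of $g'$. Given $g'$, the function
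$$Q(z)=\det\nabla^2(ze+g')(s)=\sum_{i=0}^{k}Q_iz^i$$
is a univariate polynomial of degree at most $d$. Hence
$$\mathbb E_\xi|Q(\xi+b)|\le C(1+b)^d\max_i|Q_i|\le C'(1+b)^d\,\mathbb E_\xi|Q(\xi)|.$$
The last step uses the equivalence of norms on univariate polynomials of degree at most $d$, so $C'$ depends only on $d$. Average over $g'$, integrate over $s$, and sum over the faces. ∎

## 6. Proof of Theorem 2

**Preliminaries.** We use two facts about the uniform law on a convex body in $\mathbb R^n$ with mean $\bar f$ and covariance $\Sigma$.

- Every point $f$ of the body satisfies $|f-\bar f|_\Sigma\le n+1$ (Kannan, Lovász and Simonovits 1995, Theorem 4.1).
- A nonconstant affine function, standardized to mean $0$ and variance $1$, has density at most $1$ and is negative with probability at least $1/e$ (Lovász and Vempala 2007, Lemmas 5.4 and 5.5).

In Steps 3 and 4, the retained halfspace is $\{\rho\ge0\}$ for an affine $\rho$ whose mean is at most one eighth of its standard deviation. Residuals are nonconstant because $\rho_{x,a}(f+1)=\rho_{x,a}(f)+1/H$. Since $1/e-1/8>1/5$,
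$$\operatorname{vol}\mathcal P_{t+1}\le\tfrac45\operatorname{vol}\mathcal P_t. \tag{4}$$
By the Cauchy–Schwarz inequality, we also have
$$|h(s)|\le\sigma_t(s)\,|h|_{\Sigma_t}\le2H\,|h|_{\Sigma_t}\qquad(h\in E). \tag{5}$$

**A set that Step 3 never cuts.** We may suppose that the samples for all pairs $(x,a)$ are drawn in advance and revealed on expansion. The Bellman equation gives $\min_a\mathbb E\,\rho_{x,a}(V^*)=0$. By Hoeffding's inequality and a union bound, with probability at least $7/8$,
$$-\eta\le\min_a\rho_{x,a}(V^*)\le\eta\qquad\text{for all }x\in X.$$
Condition on a table of samples with this property. Let $\rho_x$ be the residual of a minimizing action at $x$.

Set $p=p^*+5H\eta$ and $\mathcal C=\{f\in E:\|f-p\|_\infty\le\eta\}$. Then $\mathcal C\subset\mathcal P_1$. Adding $5H\eta$ to a function raises each residual by $5\eta$, while adding $h$ changes it by at most $2\|h\|_\infty$. Thus, for all $x$ and $a$,
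$$\rho_{x,a}(f)\ge0\quad(f\in\mathcal C),\qquad\rho_x(p)\le8\eta. \tag{6}$$

**Finding a cut.** Let $A_t$ be the set of states whose rounding satisfies (2) for some action. It is determined by the table and by $\mathcal P_t$.

**Lemma 1.** If $\mathcal C\subset\mathcal P_t$ and $\max(p-f_t)>9H\eta$, then $\nu_{\Sigma_t}(A_t)\ge c(d)\lambda^{-d}n^{-(d+1)}$.

*Proof.* Let $s^*$ maximize $p-f_t$, and draw $g\sim\mathcal N(0,\Sigma_t)$. Consider three events:

- $g(s^*)\ge0$;
- $|g|_{\Sigma_t}\le\sqrt{8n}$;
- $\rho_x(f_t)-\rho_x(f_t-g)\le\lambda\sigma_t(\rho_x)$ for all $x\in X$.

The first has probability $1/2$. The second fails with probability at most $1/8$, since $\mathbb E|g|_{\Sigma_t}^2=n$. The third fails with probability at most $|X|e^{-\lambda^2/2}=1/8$. So all three hold with probability at least $1/4$. Suppose they do.

Put $h=p-f_t+g/(8\lambda)$. Then $\max h>9H\eta$. By (5),
$$\|h\|_\infty\le4H+2H\sqrt{8n}/8\le5H\sqrt n.$$
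Let $s$ maximize $h$, and let $x$ be its rounding. Markov's polynomial inequality gives $\|\partial_jh\|_\infty\le2m^2\|h\|_\infty$. By the choice of $J$, we get $h(x)\ge\max h-\eta$. Now (6) yields
$$\rho_x(p-h)\le8\eta-h(x)+\gamma\max h\le9\eta-\frac{\max h}{H}<0.$$
Since $p-h=f_t-g/(8\lambda)$, the third event implies $\rho_x(f_t)\le\sigma_t(\rho_x)/8$. Therefore $s\in A_t$.

We have $8\lambda h=v+g$, where $v=8\lambda(p-f_t)$ satisfies $|v|_{\Sigma_t}\le8\lambda(n+1)$. Theorem 5 gives
$$\tfrac14\le\mathbb E|\operatorname{Crit}(v+g)\cap A_t|\le C(\lambda n)^d\,\mathbb E|\operatorname{Crit}(g)\cap A_t|.$$
The lemma follows from (1). ∎

**Completing the proof.** Suppose $\mathcal C\subset\mathcal P_t$. Step 3 preserves this inclusion by (6). If $\max(p-f_t)\le9H\eta$, Step 4 preserves it too. Otherwise, Lemma 1 and the choice of $N$ show that Step 4 is reached with conditional probability at most $1/(8t_{\max})$.

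Including the event on the table, the inclusion therefore holds throughout with probability at least $3/4$. Suppose it does. We have
$$\frac{\operatorname{vol}\mathcal C}{\operatorname{vol}\mathcal P_1}=\Big(\frac{\eta}{2H}\Big)^n>\Big(\frac45\Big)^{t_{\max}},$$
so by (4) the algorithm returns in Step 1 of some round $t$. In that round $|p-f_t|_{\Sigma_t}\le n+1$, and (5) gives
$$\|f_t-V^*\|_\infty\le80(n+1)H\eta+5H\eta+\eta\le\varepsilon.$$
The algorithm makes at most $t_{\max}NKB$ queries, which is the stated bound. ∎

## 7. Proof of Theorem 3

### 7.1. Preliminary

A *cell model* is an MDP with discount $\gamma$, $K_0$ actions, and deterministic rewards in $[-1,1]$. Its states are $M$ copies of $[0,1]^d$, called cells, together with a state $\bot$ at which all actions have the same effect. Write $\mathcal T_0$ for its Bellman operator.

**Lemma 2.** Suppose $\mathcal T_00=0$. Let $W>0$, and let $\Theta$ be a finite set indexing functions $U_\theta$ and measurable sets $\Lambda_\theta\not\ni\bot$ such that:

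- (a) $0\le U_\theta\le W$ and $\sup U_\theta\ge W/2$;
- (b) on each cell, $U_\theta-U_\theta(\bot)$ is a polynomial whose derivatives of orders $0,\dots,\lceil\alpha\rceil$ are bounded by a constant depending only on $d,\alpha$;
- (c) $\mathcal T_0U_\theta\le U_\theta$, with equality outside $\Lambda_\theta$;
- (d) each state lies in $\Lambda_\theta$ for at most a fraction $\delta$ of the indices.

If $K>K_0$ and $\varepsilon\le\min(1/10,\,cWM^{-\alpha/d})$, then
$$T^*\ge\frac{K-K_0}{50\,\delta}\Big(\frac H\varepsilon\Big)^2.$$

The proof is in Section 7.4.

### 7.2. A Model with a Shorter Horizon

Let $q$ be prime. We first build a model with discount $\gamma'=1-q^{-2}$ and Bellman operator $\mathcal T'$.

Take $\Theta=\mathbb F_q^{d+1}$, and identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. For $\theta\in\Theta$, put
$$P_\theta(w)=\sum_{i=0}^d\theta_iw^i,\qquad y_\theta=(\theta_1,\dots,\theta_d)/q\in[0,1]^d.$$
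There is one cell for each $z=(w,v)\in\mathbb F_q^2$, and one more cell called the hub. We say that $\theta$ *lights* $z$ if $P_\theta(w)=v$. Define
$$Z_\theta(z,x)=\mathbf 1\{\theta\text{ lights }z\}\Big(1-\frac{\|x-y_\theta\|^2}{2d}\Big),$$
with $Z_\theta=1/2$ on the hub and $Z_\theta(\bot)=0$. On a lit cell, $Z_\theta$ is $1$-Lipschitz and takes values in $[1/2,1]$.

Let $\mu_\theta$ be the uniform law on the $q$ peaks $((w,P_\theta(w)),y_\theta)$. Distinct polynomials of degree at most $d$ agree at no more than $d$ points. Hence
$$\int Z_\theta\,d\mu_\theta=1,\qquad\int Z_\theta\,d\mu_\vartheta\le d/q\quad(\vartheta\ne\theta). \tag{7}$$

There is an action *quit*, which pays $0$ and moves to $\bot$. There is also an action for each $\vartheta\in\Theta$, which behaves as follows.

- On the hub, it pays $1/2-\gamma'$ and draws the next state from $\mu_\vartheta$.
- At $(z,x)$, let $t=\|x-y_\vartheta\|$ and $\xi=\min(1,2t)$. The action is *active* if $\vartheta$ lights $z$ and $t\ge8d^2/q$. It then pays $Z_\vartheta(z,x)-\gamma'=q^{-2}-t^2/(2d)$. With probability $1-\xi$ it moves to $(z,y_\vartheta)$, and otherwise it draws the next state from $\mu_\vartheta$.
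- In all other cases it acts as *quit*.

For an active action, both $q^{-2}$ and $\xi d/q$ are at most $t^2/(4d)$. Therefore
$$q^{-2}-\frac{t^2}{2d}+\frac{\xi d}{q}\le0. \tag{8}$$
In particular, all rewards lie in $[-1,0]$.

Let $\Lambda_\theta$ consist of the states $(z,x)$ such that $\theta$ lights $z$ and $\|x-y_\theta\|<8d^2/q$. We claim that
$$\mathcal T'Z_\theta\le Z_\theta,\quad\text{with equality outside }\Lambda_\theta. \tag{9}$$

Equality holds at $\bot$. It holds on the hub because $Z_\theta\le1$ and action $\theta$ has backup $1/2$.

At $(z,x)$, *quit* has backup $0$. Action $\theta$, when active, has backup exactly $Z_\theta(z,x)$. By (7) and (8), an active action $\vartheta\ne\theta$ has backup at most $(1-\xi)Z_\theta(z,y_\vartheta)$. This is zero if $\theta$ does not light $z$ or if $\xi=1$. In the remaining case $\xi=2t$, and
$$(1-2t)Z_\theta(z,y_\vartheta)\le Z_\theta(z,y_\vartheta)-t\le Z_\theta(z,x).$$
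This proves (9).

For a fixed state to lie in $\Lambda_\theta$, there are at most $(16d^2+1)^d$ choices of $(\theta_1,\dots,\theta_d)$. The cell then determines $\theta_0$. So (d) holds with $\delta=Cq^{-(d+1)}$.

### 7.3. Completing the Proof

Suppose $q^2\le H$, so that $\gamma'\le\gamma$. Keep the rewards, and modify every transition, including those from $\bot$. With probability $\gamma'/\gamma$ it is unchanged. Otherwise it moves to a fixed state of the hub.

The result is a cell model with discount $\gamma$, with $M=q^2+1$ and $K_0=q^{d+1}+1$. It satisfies $\mathcal T_00=0$. Put $w_0=H(\gamma-\gamma')/2$ and $U_\theta=w_0+Z_\theta$. Then
$$\mathcal T_0U_\theta=\gamma w_0+\tfrac12(\gamma-\gamma')+\mathcal T'Z_\theta=w_0+\mathcal T'Z_\theta.$$
By (9), conditions (a)–(d) hold with $W=w_0+1\ge H/(2q^2)$.

Let $c_1\le1$ be a small constant, and set $q_0=(c_1H/\varepsilon)^{d/(2(\alpha+d))}$. For large $H$, Bertrand's postulate gives a prime $q\in[q_0/2,q_0]$. The hypothesis $\varepsilon\ge H^{-\alpha/d}$ gives $q^2\le H$. If $c_1$ is small enough, then $\varepsilon\le cWM^{-\alpha/d}$ and $K_0\le K/2$. Lemma 2 now gives $T^*\ge cKq^{d+1}(H/\varepsilon)^2$, which proves Theorem 3. ∎

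### 7.4. Proof of Lemma 2

**Embedding the cells.** Divide $\mathcal S$ into cubes of side $1/j_0$, where $j_0=\lceil M^{1/d}\rceil$. Assign a different cube to each cell. Fix a smooth function $\chi_0$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to $1$ on $[1/3,2/3]^d$.

For $s$ in the interior of the cube of cell $z$, with local coordinates $\zeta\in(0,1)^d$, put
$$\chi(s)=\chi_0(\zeta),\qquad\varphi(s)=\big(z,(\sin^2(3\pi\zeta_j/2))_{j\le d}\big).$$
Elsewhere put $\chi(s)=0$ and $\varphi(s)=\bot$. Every state of a cell has a unique preimage with $\zeta\in[1/3,2/3]^d$, which we call its representative. The origin represents $\bot$.

Let $\beta=5\varepsilon/W$. At $s$, each of the first $K_0$ actions imitates the cell model at $\varphi(s)$ with probability $\chi(s)$, and at $\bot$ otherwise. Its reward is multiplied by $\beta$, and its next state is replaced by the representative. The other $K-K_0$ actions are *idle*: they leave the state unchanged and pay a fair random sign.

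This defines an MDP $\mathcal M_0$ with $V^*=0$. Its rewards lie in $[-1,1]$, since $\beta\le1$ when $c$ is small.

**The alternatives.** Define
$$u_\theta(s)=\beta\big[\chi(s)U_\theta(\varphi(s))+(1-\chi(s))U_\theta(\bot)\big].$$
Then $0\le u_\theta\le5\varepsilon$ and $\sup u_\theta>2\varepsilon$.

By (b), $u_\theta-\beta U_\theta(\bot)$ is smooth, with derivatives of order $i\le\lceil\alpha\rceil$ bounded by $C\beta j_0^i$. Treating distances below and above $1/j_0$ separately bounds the Hölder constants in Assumption 1 by $C\beta j_0^\alpha$. So $u_\theta$ satisfies Assumption 1 when $c$ is small.

All actions coincide at $\bot$. By (c), the largest backup of $u_\theta$ among the first $K_0$ actions is therefore at most $u_\theta(s)$, with equality unless $\varphi(s)\in\Lambda_\theta$.

For an idle action $i$, obtain $\mathcal M_{\theta,i}$ from $\mathcal M_0$ by changing the mean of that action's sign to
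$$e_\theta(s)=\frac{u_\theta(s)}{H}\,\mathbf 1\{\varphi(s)\in\Lambda_\theta\}\le\frac{5\varepsilon}H\le\frac12.$$
Its backup equals $u_\theta(s)$ when $\varphi(s)\in\Lambda_\theta$. Every other idle backup is $\gamma u_\theta(s)$. Hence $V^*=u_\theta$ in $\mathcal M_{\theta,i}$.

**Testing.** The Kullback–Leibler divergence from a fair sign to a sign of mean $e\le1/2$ is $-\frac12\log(1-e^2)\le e^2$. Consider an algorithm making $T$ queries. By the chain rule and (d), the divergence from its transcript under $\mathcal M_0$ to its transcript under $\mathcal M_{\theta,i}$, averaged over $(\theta,i)$, is at most
$$T\cdot\frac{\delta}{K-K_0}\cdot\frac{25\varepsilon^2}{H^2}.$$
Choose a state $s$ with $u_\theta(s)>2\varepsilon$. For a successful algorithm, the event $|\hat V(s)|\le\varepsilon$ has probability at least $3/4$ under $\mathcal M_0$ and at most $1/4$ under $\mathcal M_{\theta,i}$. By Pinsker's inequality each divergence is at least $1/2$. The lemma follows. ∎

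## 8. Proof of Theorem 4

In Section 7, one action names the entire hidden parameter. Here the agent names one coordinate at a time, and the dynamics check the claim by a random test on a line.

### 8.1. Construction

Choose a prime $q\in[kH,2kH]$, and set
$$L=\lceil k\log_2q\rceil,\qquad b=\Big\lfloor\sqrt{\frac{H}{4d(L+2)}}\Big\rfloor.$$
For large $H$ we have $1\le b<q$ and $b\ge c\sqrt{H/\log H}$. Regard $[b]=\{1,\dots,b\}$ as a subset of $\mathbb F_q$, and take $\Theta=[b]^d$.

Fix distinct points $w_1,\dots,w_d\in\{0,1\}^k$. For $y\in\Theta$, let $P_y:\mathbb F_q^k\to\mathbb F_q$ be the multilinear polynomial that equals $y_j$ at $w_j$ and vanishes on the rest of $\{0,1\}^k$. Put
$$\psi(t)=1-\frac{t^2}{4d},\qquad\Phi_y(x)=\prod_{j=1}^d\psi(x_j-y_j/b)\in[3/4,1].$$

The model has $K_0=d$ actions. The state $\bot$ is absorbing. All rewards are zero unless specified below.

**Main cells.** There is a main cell for each $(w,v)\in\mathbb F_q^k\times\mathbb F_q$. We say that $y$ lights it if $P_y(w)=v$.

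**Trees.** For each main cell $(w,v)$, each $j\in[d]$ and each $i\in[b]$, there is a complete binary tree of depth $L$. Each node is a copy of the slab
$$\{x\in[0,1]^d:(i-1)/b\le x_j\le i/b\},$$
rescaled affinely to form a cell. The leaves are labeled, with repetitions allowed, by all $q^k$ polynomials $Q\in\mathbb F_q[t]$ of degree at most $k$ with $Q(0)=v$.

From position $x$ in a main cell, action $j$ moves to the root of that cell's tree $(j,i)$, where $i=i_j(x):=\max(1,\lceil bx_j\rceil)$. At an internal node, action $1$ moves to the left child and the other actions move to the right child. These moves preserve $x$.

**Tests.** A leaf is *open* if $Q(1)\in[b]$ and $|Q(1)-i|\ge2$. At an open leaf, $|x_j-Q(1)/b|\ge1/b$, and so
$$\psi(x_j-Q(1)/b)\le1-\frac1{4db^2}\le1-\frac{L+2}H\le\gamma^{L+2}.$$
The last two inequalities also show that $\gamma^{L+2}\ge7/8$. Define
$$\pi=\gamma^{-(L+2)}\psi(x_j-Q(1)/b)\le1,\qquad r=\frac{\gamma\pi-\gamma^{-(L+1)}}2\in\Big[-1,-\frac1{2H}\Big].$$

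Action $1$ at an open leaf is a *test*, and pays $r$. With probability $1-\pi$ it moves to $\bot$. With probability $\pi$ it draws $t$ uniformly from $\mathbb F_q$ and moves to the main cell
$$\big(w+t(w_j-w),\ Q(t)\big).$$
The new position $x'$ is obtained from $x$ by setting $x'_j=Q(1)/b$. Every other action at a leaf moves to $\bot$. Thus $\mathcal T_00=0$.

### 8.2. Verifying the Bellman Equation

Call a leaf *truthful* for $y$ if $Q(t)=P_y(w+t(w_j-w))$ as polynomials. A tree has a truthful leaf exactly when its main cell is lit. For such a leaf, $Q(1)=y_j$.

Define $U_y=\Phi_y-1/2$ on lit main cells. On a tree node of depth $h$ whose subtree contains an open truthful leaf, define
$$U_y=\gamma^{-(h+1)}(\Phi_y-1/2).$$
Set $U_y=0$ everywhere else. Conditions (a) and (b) of Lemma 2 hold with $W=1$. We now check (c).

At an open truthful leaf, every main cell that the test can reach is lit. Moreover, $\psi(x_j-y_j/b)\Phi_y(x')=\Phi_y(x)$. The backup of the test is therefore
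$$r+\gamma\pi\big(\Phi_y(x')-\tfrac12\big)=\gamma^{-(L+1)}\big(\Phi_y(x)-\tfrac12\big),$$
as required.

At an open leaf that is not truthful, two distinct polynomials of degree at most $k$ must agree at $t$ for the new cell to be lit. This has probability at most $k/q$. The backup of the test is at most
$$-\frac1{2H}+\frac k{2q}\le0.$$
Every leaf also has an action with backup $0$. Hence $\mathcal T_0U_y=U_y$ at all leaves. The same equality at internal nodes, at unlit main cells and at $\bot$ is immediate from the definition.

At a lit main cell, action $j$ has backup $\Phi_y(x)-1/2$ if $|y_j-i_j(x)|\ge2$, and $0$ otherwise. So (c) holds when $\Lambda_y$ is the set of states in lit main cells with $|y_j-i_j(x)|\le1$ for every $j$. Condition (d) then holds with $\delta=(3/b)^d$.

### 8.3. Completing the Proof

The number of cells satisfies
$$M\le q^{k+1}(1+db\,2^{L+1})\le CH^{2k+3/2}.$$
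For large $H$, the hypothesis $\varepsilon\le H^{-(2k+2)\alpha/d}$ therefore implies $\varepsilon\le cM^{-\alpha/d}$. Since $K-d\ge K/(d+1)$, Lemma 2 gives $T^*\ge cKb^d(H/\varepsilon)^2$. ∎

## 9. Conclusion

Smoothness of the optimal value function alone can remove the dimension from the exponent of the sample complexity. It takes order $d^2$ derivatives, against order $d$ in supervised learning.

Three matters remain open. First, for $\alpha\gg d\gg1$, our bounds place $\kappa-2$ between $(\frac12-o(1))d^2/\alpha$ and $(1+o(1))d^2/\alpha$, and we have not closed this factor of two. Second, Theorem 2 covers deterministic MDPs, but Theorems 3 and 4 use random transitions, so deterministic problems may need fewer derivatives. Third, our results concern exponents, and the multiplicative constants may grow rapidly with $d$ and $\alpha$.

## Appendix A. Proof of Proposition 1

Put $\eta=\varepsilon/(3H)$. Multilinear interpolation $I$ on a grid of spacing $h$ is nonexpansive in the supremum norm, and $\|IV^*-V^*\|_\infty\le Ch^{\min(\alpha,2)}$. A grid $X$ with $O(\eta^{-d/\min(\alpha,2)})$ points makes this error at most $\eta$.

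Draw $B=O(\eta^{-2}\log(2K|X|))$ samples for each grid point and action, and define
$$(\hat{\mathcal T}v)(x)=\max_a\frac1B\sum_i\big(R_i+\gamma(Iv)(S_i')\big).$$
This operator is a $\gamma$-contraction. By Hoeffding's inequality, with probability at least $3/4$ it moves $V^*|_X$ by at most $2\eta$. Its fixed point $\hat v$ then satisfies $\|I\hat v-V^*\|_\infty\le2H\eta+\eta\le\varepsilon$. This proves the upper bound.

For the lower bound, apply Lemma 2 with $M=\lfloor c\varepsilon^{-d/\alpha}\rfloor$ cells and a single action that pays $0$ and moves to $\bot$. Let $\Lambda_\theta$ be cell $\theta$, and let $U_\theta$ be its indicator. Then $W=1$ and $\delta=1/M$. Taking $K=2$ and $\gamma=0$ gives $T^*\ge c\varepsilon^{-(2+d/\alpha)}$ for small $\varepsilon$. ∎

## Appendix B. Proof of Proposition 2

Choose $y$ uniformly from $\mathcal S$, and put
$$u_y(s)=3\varepsilon\Big(1-\frac{\|s-y\|^2}{2d}\Big).$$
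Action $1$ moves to $y$ and pays $\min(0,u_y(s)-3\gamma\varepsilon)$. The other actions are idle, as in Section 7.4. This MDP has $V^*=0$.

In the alternative, one uniformly chosen idle action has mean reward $u_y(s)/H$ on the ball $\|s-y\|^2<2d/H$. Outside this ball, action $1$ has backup $u_y(s)$. Inside it, the modified action does. No backup exceeds $u_y(s)$, so $V^*=u_y$, and Assumption 1 holds.

A query chosen in advance meets both the ball and the modified action with probability at most $CH^{-d/2}/(K-1)$. The testing argument of Section 7.4 then gives the claimed bound. ∎
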